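# Arithmetic finite size effects. The delta peaks in the averaged eigenvalue density of random sign symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** At finite size $N$, the averaged eigenvalue density of symmetric matrices with zero diagonal and random signs elsewhere is a sum of delta peaks. We determine which numbers $\lambda$ occur as unscaled peak positions, and for which large $N$. They are the totally real algebraic integers in two explicit families. A member of the first family occurs at every large size. A member of the second occurs at every large size in one odd class modulo 4, and at no size outside that class. If $\lambda$ has conjugates $\lambda_1,\dots,\lambda_d$, then "large" means $N\ge 5(\sum_j\lambda_j^2)^{1/2}+(2d)^C$, with $C$ an absolute constant, whereas $N>(\sum_j\lambda_j^2)^{1/2}$ is necessary. As a consequence, the peaks of fixed degree $d$ with all conjugates in the band are asymptotically $1+2^{d-2}$ times as numerous at odd sizes as at even sizes. A quantitative form of Estes' theorem on graph eigenvalues also follows. For the weights of the peaks we prove lower bounds only.

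## I. Introduction

Random sign matrices go back to Wigner [1]. In this paper a *sign matrix* is a real symmetric $N\times N$ matrix $S$ with zero diagonal and all other entries $\pm1$. Choosing $S$ uniformly defines the random sign symmetric matrix ensemble. The averaged eigenvalue density (AED) of $S/\sqrt N$ tends to the semicircle on the band $[-2,2]$. Its $1/N$ correction has been obtained by resolvent and moment methods [2,3], and was studied with replicas by Dhesi and Ausloos [4].

The latter authors start from a comparison at $N=2$. There the Gaussian ensemble has a smooth density, while the sign ensemble has two delta peaks. They then ask how the peaks merge into a semicircle. At every finite size, however, the AED remains a sum of peaks, located at the points $\lambda/\sqrt N$ where $\lambda$ is an eigenvalue of some sign matrix. We ask where these peaks are. **Which numbers $\lambda$ occur, and at which sizes $N$?**

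For adjacency matrices of graphs, the first half of this question is due to Hoffman [5]. An eigenvalue must be a totally real algebraic integer, that is, a root of a monic integer polynomial with only real roots. Estes [6] proved that every such number occurs. Further proofs and extensions were given by Bass, Estes and Guralnick [7], Salez [8] and Kummer [9].

Sign matrices, known in combinatorics as Seidel matrices [10], behave differently. Their even integer eigenvalues are simple [11], and they can be singular only if $N\equiv1\pmod 4$ [11,12]. Greaves and Yatsyna [13] found divisibility conditions on their characteristic polynomials, and Greaves, Syatriadi and Yatsyna [14] carried these over to the factors. The matrices have been enumerated up to $N=13$ [15]. We know of no earlier determination of the set of their eigenvalues.

The answer is as follows. Let $f$ be a monic integer polynomial with real roots $\lambda_1,\dots,\lambda_d$, repeated according to multiplicity. Write

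$$
\|f\|=\Big(\sum_j\lambda_j^2\Big)^{1/2},\qquad f(x-1)=x^d+a_1x^{d-1}+\dots+a_d, \tag{1}
$$

with $a_2=0$ if $d=1$.

* Call $f$ **ordinary** if $2^k\mid a_k$ for all $k$.
* Call $f$ **exceptional** if $a_1$ is odd and $2^{k-1}\mid a_k$ for all $k$. Its **index** is then $\nu(f)=a_2-a_1 \bmod 4$.

A totally real algebraic integer inherits these terms from its minimal polynomial. We prove that, for $N\ge5\|f\|+(2d)^C$, the polynomial $f$ divides the characteristic polynomial of an $N\times N$ sign matrix exactly when it is ordinary, or exceptional with $N\equiv\nu(f)\pmod4$.

The necessity is essentially contained in [13,14], where ordinary polynomials are, after the shift, said to be of "type 2". That an ordinary number occurs at some size follows from Estes' theorem, by taking two copies of a graph. Two things are new. The first is the realization of all exceptional numbers, for which taking copies cannot work, since such an eigenvalue is always simple. The second is the size bound. It is optimal up to a constant factor when $\|f\|\ge(2d)^C$, and we know of no earlier bound of this kind even for graphs.

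The plan is the following. Section II collects the tools. Section III derives the selection rule. Section IV constructs a small integer matrix with the required eigenvalues and parities. In Section V this matrix is expanded into a sign matrix, and the results are stated. Section VI comments on weights and eigenvectors, Section VII gives examples, and Section VIII concludes.

## II. Gram matrix technique

Throughout, $\mathbf 1$ is a column of ones, $J=\mathbf 1\mathbf 1^T$, and $e_1,\dots,e_d$ are the unit row vectors. Matrix norms are operator norms. The letter $C$ denotes absolute constants, which may change from line to line.

Let $L$ be a $d\times d$ matrix with characteristic polynomial $f$. If

$$
SU=UL \tag{2}
$$

for some $U$ of rank $d$, then $f$ divides the characteristic polynomial $\chi_S$. For a symmetric $S$ to exist, the Gram matrix $Q=U^TU$ must make $QL$ symmetric. We shall choose $Q$ first, then $U$, and $S$ last. This order is the one used by Kummer [9] for integer symmetric matrices. Here the parity and the size of every entry must be controlled as well.

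Three standard tools are needed. The first repairs an approximate real solution of Eq. (2).

**Lemma 1.** *Let $W,E$ be real $m\times d$ matrices, with $W$ of rank $d$ and $W^TE$ symmetric. Put $W^+=(W^TW)^{-1}W^T$. There is a symmetric $\Delta$ with $\Delta W=E$ and $\|\Delta\|\le3\|E\|\,\|W^+\|$.*

*Proof.* Take $\Delta=EW^++(EW^+)^T-(W^+)^TW^TEW^+$, and note that $(W^+)^TW^T$ is an orthogonal projection. ∎

The second gives a real matrix with prescribed eigenvalues and small entries. It is the classical duality argument for lacunary series [16].

**Lemma 2.** *Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For some $n$ with $d^2\le n\le4d^2$, there are a real symmetric $n\times n$ matrix $K$ and a real $n\times d$ matrix $\Psi$ such that*

$$
K\Psi=\Psi\Lambda,\qquad \Psi^T\Psi=nI,\qquad |K_{xy}|\le\sqrt3\,\|f\|/n .
$$

The third provides blocks of signs with prescribed row and column sums.

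**Lemma 3.** *Prescribe integer degrees in one of the following ways.*

* *For a graph on $q$ labelled vertices: the degrees lie in $[0,q-1]$, differ by at most 1, and have an even sum.*
* *For a bipartite graph on $q+q$ labelled vertices: the degrees lie in $[0,q]$, differ by at most 1 on each side, and have the same sum on both sides.*

*Among all such graphs with the corresponding number of edges, a fraction at least $(q+1)^{-2q}$ has the prescribed degrees. In particular one exists.*

Lemmas 2 and 3 are proved in the Appendix.

## III. Selection rule for the sign ensemble

Put $f^\sharp(y)=2^{-d}f(2y-1)$. This monic polynomial has coefficients $a_k/2^k$ and roots $(\lambda_j+1)/2$. Let $\delta(f)$ be the least positive integer with $\delta(f)f^\sharp\in\mathbb Z[y]$. Then $f$ is ordinary if and only if $\delta(f)=1$. It is exceptional if and only if $\delta(f)=2$ and $a_1$ is odd.

By Gauss' lemma $\delta$ is multiplicative. The coefficient $a_1$ is additive, and is even for ordinary polynomials. Hence:

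* a product is ordinary if and only if all its factors are;
* a product is exceptional if and only if one factor is exceptional and the others are ordinary.

If $f$ is exceptional, then $f(x-1)\equiv x^{d-1}(x+1)\pmod 2$. By Hensel's lemma, $f(x-1)$ has exactly one odd root $\omega$ in the ring $\mathbb Z_2$ of 2-adic integers. Dividing its equation by $\omega^{d-1}$ gives

$$
\omega\equiv-a_1-a_2/\omega\equiv\nu(f)\pmod 4. \tag{3}
$$

Thus an exceptional polynomial and its exceptional factor have the same index.

Now write a sign matrix as $S=J-I-2A$, where $A$ is the adjacency matrix of a graph. With $p(y)=\det(yI+A)$,

$$
\chi_S^\sharp(y)=\det\big(yI+A-\tfrac12J\big)=p(y)-\tfrac12\,\mathbf 1^T\operatorname{adj}(yI+A)\,\mathbf 1 . \tag{4}
$$

So $\delta(\chi_S)\le2$. The adjugate is symmetric, whence the sum of its entries is congruent modulo 2 to its trace $p'(y)$. The principal minors of $A$ of odd order are even, because $A$ is alternating modulo 2. For even $N$ it follows that $p'\equiv0\pmod2$, so $\chi_S$ is ordinary.

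The coefficients (1) of $\chi_S$ begin with $a_1=-N$ and $a_2=0$, since the $2\times2$ principal minors of $S+I$ vanish. For odd $N$, therefore, $\chi_S$ is exceptional of index $N\bmod4$. Finally, $\operatorname{Tr}S^2=N(N-1)$. We have shown:

**Proposition 1.** *If $f$ divides $\chi_S$ for an $N\times N$ sign matrix $S$, then $N>\|f\|$. Moreover $f$ is ordinary, or exceptional with $N\equiv\nu(f)\pmod4$.*

## IV. Rounding method

In this section $f$ is exceptional with real roots, and $\ell=2d\ln(\|f\|+3)$. We solve Eq. (2) with odd integers in place of signs. One solution will have the right congruences but uncontrolled entries. Another will be real with small entries. The matrix $U$ is designed so that the second can be rounded into the congruence class of the first.

### A. The matrix $L$

Factor $f$ into irreducible polynomials $f_i$. Let $P_0$ be the direct sum of twice the companion matrices of the $f_i^\sharp$, with the coefficients placed in the last row of each block. It is an integer matrix. Exactly one $f_i$ is exceptional, so exactly one row of $P_0$ is nonzero modulo 2.

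Let $Z$ be the unimodular matrix which adds that row to all other rows. Put

$$
P=ZP_0Z^{-1},\qquad L=P-I .
$$

Then $L$ has characteristic polynomial $f$, and all rows of $P$ are congruent modulo 2 to one row vector $c$.

We have $LV=V\Lambda$, where $V$ is $Z$ times a direct sum of Vandermonde matrices in the roots of the $f_i^\sharp$. The discriminants of the $f_i$ are nonzero integers, so $|\det V|\ge2^{-d^2}$.

Let $\mathcal Q$ be the space of real symmetric $Q$ for which $QL$, or equivalently $QP$, is symmetric. It contains

$$
Q_\infty=(V^{-1})^TV^{-1}.
$$

It is defined by linear equations with integer coefficients, and we write $\mathcal Q_{\mathbb Z}$ for its lattice of integer points. By Cramer's rule there is a number $B=\exp(\ell^C)$ which bounds $d$, $\|f\|$, $\|V\|$ and $\|V^{-1}\|$, and such that $\mathcal Q$ is spanned by integer matrices of norm at most $B$.

### B. Integer solution

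Let $\xi\in\mathbb Z_2^d$ be a row vector, nonzero modulo 2, with $\xi P=\omega\xi$. Since $\xi\equiv\xi P\equiv(\xi\mathbf 1)c\pmod2$, the sum $\xi\mathbf 1$ is odd. Normalize it to 1. Then $\xi\equiv c\pmod 2$.

The matrix $\omega\xi^T\xi$ solves the equations of $\mathcal Q$ over $\mathbb Z_2$. Those solutions form $\mathcal Q_{\mathbb Z}\otimes\mathbb Z_2$. Hence there is a coset of $4\mathcal Q_{\mathbb Z}$ in $\mathcal Q_{\mathbb Z}$ on which

$$
Q\equiv\omega\,\xi^T\xi\pmod 4 . \tag{5}
$$

Call an integer row vector *odd* if the sum of its coordinates is odd.

**Lemma 4.** *Let $U$ be an $m\times d$ matrix with odd rows, among which are $e_1,\dots,e_d$. Suppose that $Q=U^TU$ lies in $\mathcal Q$ and satisfies (5). Then $m\equiv\nu(f)\pmod4$. There is a symmetric integer matrix $T_1$ with $T_1U=UL$, with odd off-diagonal entries, and with diagonal entries divisible by 4.*

*Proof.* Odd squares are 1 modulo 4, so $m\equiv\mathbf 1^TQ\mathbf 1\equiv\omega\pmod4$.

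Order the rows so that $U=\binom{I}{X}$, and let $s=\mathbf 1^TX$. Define

$$
T_1+I=\begin{pmatrix}G&H^T\\H&J\end{pmatrix},\qquad H=XP-JX,\qquad G=P-H^TX .
$$

Then $(T_1+I)U=UP$. From $X^TX=Q-I$ and $P^TQ=QP$ we obtain

$$
G=P+P^T-QP+s^Ts,
$$

which is symmetric.

Modulo 2 we have $s_a\equiv Q_{aa}-1\equiv c_a+1$. Every row of $XP$ is congruent to $c$, because the rows of $X$ are odd. So all entries of $H$ are odd.

By (5), $QP\equiv\omega^2\xi^T\xi\equiv\xi^T\xi\pmod4$. Therefore

$$
G_{ab}\equiv c_a+c_b+c_ac_b+(c_a+1)(c_b+1)\equiv1\pmod2 .
$$

On the diagonal, $G_{aa}\equiv2c_a-\xi_a^2+s_a^2\pmod 4$. This equals $2-1+0$ if $c_a$ is odd and $0-0+1$ if $c_a$ is even. ∎

### C. Choice of $U$

Let $R=B^{C_1}$, where $C_1$ is a sufficiently large absolute constant. In this subsection and the next, $\widetilde O(x)$ denotes a quantity of norm at most $(B\ln R)^Cx$, with $C$ independent of $C_1$. In particular, $\widetilde O(R^{-1/4})$ is as small as we please.

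Take $n,K,\Psi$ from Lemma 2. Put $h=\lceil2\log_3R\rceil$ and $r=2000h$. Let $w$ be the column consisting of $r$ ones followed by $3^{-1},\dots,3^{-h}$, and set

$$
Y=R\,w\otimes\Psi,\qquad Y^TY=\sigma I,\qquad \sigma=R^2|w|^2n .
$$

We also use the $d(d+1)/2$ odd vectors

$$
\mathcal T=\{e_a:1\le a\le d\}\cup\{e_1+e_a+e_b:2\le a\le b\le d\},
\qquad \Omega=\sum_{t\in\mathcal T}t^Tt .
$$

Any symmetric matrix $D$ has a unique expansion $D=\sum_tn_t\,t^Tt$. To find it, first clear the entries $(a,b)$ with $2\le a<b$. Then clear the entries $(1,a)$ using $t=e_1+2e_a$, and finally clear the diagonal. This gives $n_t=\widetilde O(\|D\|)$.

The $n_t$ are integers if $D$ is integral and

$$
\sum_{b\ne a}D_{ab}\ \text{ is even for every }a. \tag{6}
$$

Indeed, $u^Tu$ satisfies (6) for every odd $u$. So (6) survives the first step, after which the entries $(1,a)$ are even. Note that any $Q$ obeying (5) also satisfies (6), since $\xi\mathbf 1=1$.

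*Main rows.* Let

$$
M=\big(I-R^{3/2}\sigma^{-1}V^T\Omega V\big)^{1/2}=I+\widetilde O(R^{-1/2}).
$$

The real matrix $YMV^{-1}$ has Gram matrix $\sigma Q_\infty-R^{3/2}\Omega$. Replace each of its rows by an odd integer vector, moving every coordinate by at most 1. Call the result $U_1$.

Choose $Q\in\mathcal Q_{\mathbb Z}$ satisfying (5), with $Q=\sigma Q_\infty+\widetilde O(1)$. This is possible because $\mathcal Q$ is spanned by integer matrices of norm at most $B$. Then

$$
Q-U_1^TU_1=R^{3/2}\Omega+\widetilde O(R)=\sum_tn_t\,t^Tt .
$$

The left side satisfies (6). Hence the $n_t=R^{3/2}+\widetilde O(R)$ are integers, and they lie between 10 and $R^2$.

*Auxiliary rows.* Append nine rows equal to $e_1$, and lower $n_{e_1}$ by 9. Every positive integer has a base 9 expansion with digits in $\{1,\dots,9\}$. Write $n_t=\sum_i n_{t,i}9^i$ in this way, which takes at most $h$ digits. For each $t$ and $i$, append $n_{t,i}$ copies of the row $3^it$.

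The resulting matrix $U$ has odd rows and Gram matrix exactly $Q$. It contains $e_1,\dots,e_d$ apart from the nine extra rows. Its number $m$ of rows satisfies

$$
m\le n(r+h)+9d^2h+9\le1.01\,nr,\qquad m\le\ell^C. \tag{7}
$$

Let $U'$ be obtained by replacing the nine extra rows by the single row $3e_1$. It has $m'=m-8$ rows and the same Gram matrix. Lemma 4 applies to both matrices.

*Short relations.* Put $e_1,\dots,e_d$ first. The other rows of $U$ can be ordered so that each one, possibly after subtracting three times an earlier row, has all coordinates at most 4 in absolute value. For the auxiliary rows this is clear, since no digit is zero. A main row of weight $3^{-h}$ is the rounding of a vector of size $\widetilde O(R^{-1})$. Any other main row is the rounding of three times the vector whose rounding has the next smaller weight.

These relations form a triangular system. Thus the space $\{y:yU=0\}$ has a basis of $m-d$ integer vectors $y_\alpha$ with entries bounded by an absolute constant. The same holds for $U'$.

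### D. Real solution and rounding

Let $Y_0$ be $Y$ extended by zero rows in the auxiliary positions. Let $T_*$ be $|w|^{-2}ww^T\otimes K$, extended by zeros. Then $T_*Y_0=Y_0\Lambda$. By (7) and $|w|^2\ge r$,

$$
|(T_*)_{ij}|\le\frac{\sqrt3\,\|f\|}{nr}\le\frac{1.75\,\|f\|}{m}.
$$

Put $W=UV$. The auxiliary rows have size $\widetilde O(R^{3/4})$, and $U_1V=Y+\widetilde O(R^{1/2})$. So $W=Y_0+\widetilde O(R^{3/4})$, which gives

$$
E:=W\Lambda-T_*W=\widetilde O(R^{3/4}),\qquad W^+=\widetilde O(R^{-1}).
$$

The matrix $W^TE=V^TQLV-W^TT_*W$ is symmetric. Lemma 1 yields a real symmetric $T_0=T_*+\Delta$ with $T_0U=UL$ and $\|\Delta\|\le1$.

The difference $T_0-T_1$ is symmetric and annihilates $U$. Therefore

$$
T_0=T_1+\sum_{\alpha\le\beta}\theta_{\alpha\beta}\,(y_\alpha^Ty_\beta+y_\beta^Ty_\alpha)
$$

with real $\theta_{\alpha\beta}$. Round each $\theta_{\alpha\beta}$ to the nearest multiple of 4. The result $T$ satisfies $TU=UL$ and $T\equiv T_1\pmod4$. Its entries differ from those of $T_0$ by at most $Cm^2$. The same argument applies to $U'$, and we have proved:

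**Proposition 2.** *There are symmetric integer matrices $T,T'$ with $TU=UL$ and $T'U'=U'L$. Their off-diagonal entries are odd and their diagonal entries are divisible by 4. All their entries are bounded in absolute value by*

$$
\tau=1.75\,\|f\|/m+\ell^C .
$$

## V. The peaks at size $N$

Keep $f$ exceptional. We now replace each entry of $T$ and $T'$ by a block of signs. Such an expansion is a standard device for graphs [5]. Two matrices are used here in order to reach every admissible size.

Let

$$
N\equiv\nu(f)\pmod4,\qquad N\ge2m(\tau+2)+4m^2 . \tag{8}
$$

The numbers $m$ and $m'=m-8$ are odd, hence coprime. We can therefore choose $q\in[\tau+2,\ \tau+2+4m']$ with $q\equiv1\pmod4$ and $qm\equiv N\pmod{m'}$. By (8),

$$
N=qm+q'm',\qquad 4\mid q',\qquad q'\ge\tau+2 .
$$

For each row $u_a$ of $U$, take a class of $q$ indices carrying the vector $u_a$. These classes form the first part. For each row $u'_a$ of $U'$, take a class of $q'$ indices carrying $u'_a$. These form the second part. The $N$ vectors so carried are the rows of a matrix $\widehat U$ of rank $d$.

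*Within the first part.* Between classes $a$ and $b$, place a block with all row and column sums equal to $T_{ab}$. Regard the $+$ entries as edges. For $a\ne b$ we need a regular bipartite graph of degree $(q+T_{ab})/2$. For $a=b$ we need a regular graph of degree $(q-1+T_{aa})/2$, which is an even number. Both exist by Lemma 3.

*Between the parts.* Give the indices $j$ of the second part signs $\eta_j$ summing to zero in each class. Give the indices $i$ of the first part signs $\varepsilon_i$ summing to $+1$ in each class, except in three of the nine extra classes, where they sum to $-1$. Then

$$
\sum_j\eta_j\widehat U_j=0,\qquad \sum_i\varepsilon_i\widehat U_i=\sum_bu'_b . \tag{9}
$$

Set $S_{ij}=S_{ji}=\varepsilon_i\eta_j$.

*Within the second part.* Require that an index $j$ of class $a$ have row sum $T'_{ab}-\eta_j$ towards class $b$. The corresponding degrees are

$$
\tfrac12(q'+T'_{ab}-\eta_j)\quad(a\ne b),\qquad \tfrac12(q'-1+T'_{aa}-\eta_j)\quad(a=b).
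$$

They are integers in the allowed range, and within a block they differ by at most 1. For $a\ne b$ the two sides have equal sums. For $a=b$ the sum is $q'(q'-1+T'_{aa})/2$, which is even. So Lemma 3 applies again.

By (9), a row of $S\widehat U$ in class $a$ of the first part equals $\sum_bT_{ab}u_b=u_aL$. In the second part it equals

$$
\eta_j\sum_bu'_b+\sum_b(T'_{ab}-\eta_j)u'_b=u'_aL .
$$

Thus $S\widehat U=\widehat UL$, and $f\mid\chi_S$. By (7) and Proposition 2, the inequality in (8) holds as soon as

$$
N\ge3.5\,\|f\|+\ell^C . \tag{10}
$$

Now let $f$ be ordinary, and let $N'$ be the odd one of $N$ and $N-1$. The polynomials $xf^2$ and $(x-2)f^2$ are exceptional, with indices 1 and 3. Apply the construction at size $N'$ to the one of matching index.

If $N'=N-1$, add a row and a column arbitrarily. This lowers each multiplicity by at most one, so $f$ still divides the characteristic polynomial. Since $3.5\sqrt2<4.95$, it suffices that $N\ge4.95\|f\|+\ell^C$.

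Finally, $\ell^C\le0.05\|f\|+(2d)^{C'}$ for another absolute constant $C'$. Together with Proposition 1, this proves the main result.

**Theorem.** *There is an absolute constant $C$ with the following property. Let $f$ be a monic integer polynomial of degree $d\ge1$ with only real roots, and let*

$$
N\ge5\|f\|+(2d)^C .
$$

*Then $f$ divides the characteristic polynomial of some $N\times N$ sign matrix if and only if $f$ is ordinary, or $f$ is exceptional and $N\equiv\nu(f)\pmod4$. The "only if" part holds at every size, and so does the necessary condition $N>\|f\|$.*

For irreducible $f$, this decides whether the AED has a peak at $\lambda/\sqrt N$, where $\lambda$ is a root of $f$. If all conjugates of $\lambda$ lie in the unscaled band $[-2\sqrt N,2\sqrt N]$, then $\|f\|\le2\sqrt{dN}$. For large $N$, the theorem therefore covers all such $\lambda$ of degree up to a fixed positive power of $N$. For fixed degree they can be counted.

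**Corollary 1.** *Fix $d$. Let $v_d$ be the volume, in coefficient space, of the monic real polynomials of degree $d$ with all roots in $[-1,1]$. Consider the peaks $\lambda/\sqrt N$ for which $\lambda$ has degree $d$ and all its conjugates lie in $[-2\sqrt N,2\sqrt N]$. As $N\to\infty$, their number is*

$$
(1+o(1))\,d\,v_d\,N^{d(d+1)/4}\times
\begin{cases}1,&N\text{ even},\\ 1+2^{d-2},&N\text{ odd}.\end{cases}
$$

*Proof.* The roots of $f^\sharp$ range over $[\frac12-\sqrt N,\frac12+\sqrt N]$. Divide its $k$th coefficient by $N^{k/2}$. The region to be counted then tends to a fixed compact semialgebraic set of volume $v_d$, and the mesh tends to zero in every coordinate.

Ordinary polynomials correspond to integer coefficients of $f^\sharp$, which have density 1. For exceptional ones, $a_k/2^k$ ranges over $\frac12\mathbb Z$ when $k\ge2$. For odd $N$, the condition $a_2-a_1\equiv N\pmod4$ then confines $a_1/2$ to one coset of $2\mathbb Z$. Their density is thus $2^{d-1}/2$.

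Reducible polynomials are of lower order, by the same count applied to their factors. Each irreducible polynomial gives $d$ peaks. ∎

**Corollary 2.** *Let $g$ be a monic integer polynomial of degree $d$ with only real roots. For every $N\ge15\|g\|+(2d)^C$, it divides the characteristic polynomial of the adjacency matrix of a graph on $N$ vertices. This is impossible for $N\le\|g\|$.*

*Proof.* Let $f$ have the roots $-1-2\gamma$, where $\gamma$ runs over the roots of $g$. Then $f^2$ is ordinary and $\|f^2\|\le\sqrt2\,(2\|g\|+\sqrt d)$. The theorem gives $S=J-I-2A$ with $f^2\mid\chi_S$.

If $\gamma$ has multiplicity $k$ in $g$, the eigenspace of $S$ for $-1-2\gamma$ has dimension at least $2k$. It contains at least $k$ independent vectors orthogonal to $\mathbf 1$, and these satisfy $Av=\gamma v$. The last statement follows from $\operatorname{Tr}A^2<N^2$. ∎

## VI. Comments

The two families differ also in their eigenvectors. Fix a totally real algebraic integer $\lambda$, and let $p_N(\lambda)$ be the probability that it is an eigenvalue of $S$. The weight of its peak lies between $p_N(\lambda)/N$ and $p_N(\lambda)$. Below, $C_\lambda$ depends only on $\lambda$.

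**Ordinary peaks admit localized states.** By the theorem, some sign matrix $S_0$ of fixed size has $\lambda$ as a multiple eigenvalue. It then has an eigenvector $v$ orthogonal to $\mathbf 1$. Suppose that $S$ has $S_0$ as a corner, and that all other entries in those rows are $+1$. Then $v$, extended by zeros, is an eigenvector of $S$. Hence, for large $N$,

$$
p_N(\lambda)\ge e^{-C_\lambda N}.
$$

**Exceptional peaks do not.** An exceptional eigenvalue is simple, because $\chi_S$ has only one exceptional irreducible factor. Its eigenvector has no zero entry. Otherwise $\lambda$ would be an eigenvalue of a principal submatrix of even size $N-1$, contrary to Proposition 1.

The construction of Section V still gives a lower bound on the weight. For fixed $\lambda$, the numbers $m,m',q$ and the entries of $T'$ are bounded. Prescribing all entries that meet the first part costs a factor $e^{-C_\lambda N}$. Each block of the second part needs a number of edges within $O(q')$ of its mean, which has probability at least a constant times $1/q'$. Lemma 3 then gives, for large $N\equiv\nu\pmod4$,

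$$
p_N(\lambda)\ge e^{-C_\lambda N\ln N}. \tag{11}
$$

No single eigenvector can improve the order of this exponent. Fix $v$ with no zero entry and expose the rows of $S$ in turn. Row $i$ brings $N-i$ new signs. By Erdős' bound [17], its equation holds with conditional probability at most $(N-i)^{-1/2}$ when $i<N$. So $Sv=\lambda v$ has probability at most $((N-1)!)^{-1/2}$. We have not been able to sum this over all possible eigenvectors.

**The diagonal matters.** Suppose the zero diagonal is replaced by random signs. Then two given rows agree with probability $2^{-N}$, so there is a peak at the band centre for every $N\ge2$. With zero diagonal, that peak is absent at three sizes out of four.

## VII. Numerical examples

The table applies the theorem to a few numbers.

| $\lambda$ | $f(x-1)$ | family | large sizes at which it occurs |
|---|---|---|---|
| odd integer | $x-\lambda-1$ | ordinary | all |
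| even integer | $x-\lambda-1$ | exceptional | $N\equiv\lambda+1\pmod 4$ |
| $\sqrt5$ | $x^2-2x-4$ | ordinary | all |
| $(1+\sqrt{17})/2$ | $x^2-3x-2$ | exceptional | $N\equiv1\pmod 4$ |
| $(1+\sqrt{41})/2$ | $x^2-3x-8$ | exceptional | $N\equiv3\pmod 4$ |
| $\sqrt2$ | $x^2-2x-1$ | neither | none |
| $\sqrt3$ | $x^2-2x-2$ | neither | none |
| $(1+\sqrt5)/2$ | $x^2-3x+1$ | neither | none |

The smallest sizes, for which the spectra are known [10], already show the pattern.

* At $N=2$ and $N=4$, only the ordinary values $\pm1$, $\pm3$ and $\pm\sqrt5$ occur.
* At $N=3$, the exceptional values $\pm2$ appear. They have index 3.
* At $N=5$, the exceptional values are $0$, $\pm4$, $(\pm1\pm\sqrt{17})/2$ and $(\pm1\pm\sqrt{33})/2$. All have index 1.

## VIII. Conclusions

The eigenvalues of sign matrices are exactly the ordinary and the exceptional totally real algebraic integers. For each of them, the sizes at which it occurs have been determined beyond the threshold $5\|f\|+(2d)^C$. The support of the AED thus depends on $N$ modulo 4, and by Corollary 1 the difference between odd and even sizes persists as $N\to\infty$.

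Two problems remain open. First, the existence theorem does not reach peaks whose degree is comparable to $N$, although these are expected to carry most of the weight. Only the selection rule is proved for them. Second, we conjecture that (11) gives the true order of $\ln p_N(\lambda)$ for exceptional $\lambda$. At $\lambda=0$, this would mean that a sign matrix with zero diagonal is singular with superexponentially small probability.

## Appendix. Proofs of Lemmas 2 and 3

*Lemma 2.* Choose $k$ with $d\le2^k<2d$. Let $\Gamma$ be the additive group $\mathbb F_{2^k}\times\mathbb F_{2^k}$, of order $n=4^k$. Identify $\Gamma$ with its dual. Let $\psi_j:\Gamma\to\{\pm1\}$ be the characters indexed by $(t_j,t_j^3)$, for $d$ distinct elements $t_j$.

For $t\ne t'$, the sums $t+t'$ and $t^3+t'^3$ determine $tt'$, hence the pair $\{t,t'\}$. So no product of four distinct $\psi_j$ is trivial. For real $z_j$ and $\phi=\sum_jz_j\psi_j$, averaging over $\Gamma$ gives

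$$
\langle\phi^2\rangle=|z|^2,\qquad\langle\phi^4\rangle\le3|z|^4 .
$$

Hölder's inequality yields $\langle|\phi|\rangle\ge|z|/\sqrt3$. The functional $\phi\mapsto\sum_jz_j\lambda_j$ therefore has norm at most $\sqrt3\|f\|$ with respect to $L^1$.

By the Hahn–Banach theorem, there is $F:\Gamma\to\mathbb R$ with $|F|\le\sqrt3\|f\|$ and $\langle F\psi_j\rangle=\lambda_j$. Take $K_{xy}=F(x+y)/n$ and $\Psi_{xj}=\psi_j(x)$. ∎

*Lemma 3.* Consider two vertices, on the same side in the bipartite case, whose prescribed degrees differ by at least 2. Fix all edges, except for the choice of which of the two is joined to each of the $b$ other vertices adjacent to exactly one of them.

If the vertex of larger degree takes $k$ of these, then $k\ge b/2+1$, so $\binom b{k-1}\ge\binom bk$. Moving one unit of degree to the other vertex therefore does not decrease the number of graphs.

Repeating this step leads from any degree sequence to a permutation of the prescribed one. The latter is thus a most frequent sequence for its number of edges. There are at most $(q+1)^{2q}$ sequences in all. ∎
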